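\documentclass[aps,a4paper,12pt]{revtex4}
\usepackage{amsmath,amssymb}
\parskip=\medskipamount

\newcommand{\eq}[1]{(\ref{#1})}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{The $p$-adic spectral density of sparse random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the eigenvalues of the Erd\H{o}s--R\'enyi graph with $N$ vertices and fixed mean degree $c$ in the $p$-adic metric. For every $c>0$ and every fixed prime $p$, we prove that their distribution over the tree of $p$-adic discs converges in probability to a non-random law. We also prove that every fixed root of the characteristic polynomial modulo $p$ has multiplicity asymptotically proportional to $N$, with limiting statistics of Jordan blocks. The limits are expressed through a variational principle on the Poisson tree. The $p$-adic law changes its nature exactly at the percolation threshold. For $c\le1$ it consists of the delta peaks of the real spectrum. For $c>1$ it has two further components of positive mass. One sits at the root of the tree of discs. The other is formed by eigenvalues that cluster $p$-adically although they belong to no peak on the real axis.
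\end{abstract}

\maketitle

\section{Introduction}

\subsection{Ultrametric distances between eigenvalues}

The eigenvalues of a graph are algebraic integers. One usually draws them on the real axis, but they can equally well be placed in $\mathbb{C}_p$, the completed algebraic closure of the $p$-adic numbers. There the norm $|x|_p=p^{-\val_p x}$ is ultrametric, and all eigenvalues lie in the unit disc.

Any two discs $D(a,s)=\{x:\val_p(x-a)\ge s\}$ are nested or disjoint. The discs inside the unit disc therefore form a tree, in which $D(a,s)$ has depth $s$. The root is the unit disc itself, and the points of $\mathbb{C}_p$ are leaves at infinite depth. The branches leaving the root correspond to residues, that is, to elements of the countable field $\overline{\F}_p$. Adding the limits of nested chains of discs with empty intersection gives the Berkovich unit disc $\mathbb{D}$.

For $\zeta\in\mathbb{D}$ and $s<\infty$, let $h_{a,s}(\zeta)$ be the depth of the last common ancestor of $\zeta$ and $D(a,s)$. For a leaf $x\in\mathbb{C}_p$ this is $\min\{\val_p(x-a),s\}$. In the weakest topology making these functions continuous, $\mathbb{D}$ is compact and metrizable. The constants and the functions $h_{a,s}$, with $a$ algebraic over $\mathbb{Q}_p$ and $s$ rational, span a dense subspace of $C(\mathbb{D})$ \cite{BR}. A probability measure on $\mathbb{D}$ describes how a large set of numbers splits into clusters, subclusters, and so on.

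\subsection{Sparse ensembles and their arithmetic}

The real spectrum of a sparse random graph has a limiting law \cite{KSV,BL} with a dense set of delta peaks. These are located at the totally real algebraic integers \cite{Salez1}, and they carry all the mass if and only if the mean degree is at most one \cite{BSV}. Avetisov, Krapivsky and Nechaev \cite{AKN} computed the peaks produced by linear chains, found a Farey hierarchy in their heights, and suggested that sparse ensembles possess an ultrametricity of number-theoretic origin.

Here we take that suggestion literally. Does the spectrum of a sparse random graph, with the $p$-adic distance, have a limiting hierarchical structure? If so, is there anything in it besides the peaks? We prove that the first answer is yes at every mean degree, and that the second is yes exactly above the percolation threshold.

The closest earlier results known to us concern a single number, the rank. It was found over the reals by Bordenave, Lelarge and Salez \cite{BLS}, and over arbitrary fields by van der Hofstad, M\"uller and Zhu \cite{HMZ}, following work on non-symmetric matrices \cite{CEGHR}. In our terms, they count the Jordan blocks at the eigenvalue zero. The $p$-adic eigenvalues of dense random matrices are studied in \cite{SVP,Shen}.

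On the real axis the limiting law follows from the local structure of the graph. Modulo $p$ this principle fails. The path with $2^j-1$ vertices has characteristic polynomial $x^{2^j-1}$ modulo $2$, while the path with $2^j$ vertices is invertible modulo $2$. Thus we must find the number of approximate eigenvectors without the spectral theorem, and we must exclude a few enormous Jordan blocks. The second task resembles the control of small singular values for sparse non-Hermitian matrices by Sah, Sahasrabudhe and Sawhney \cite{SSS}. Like them, we use a small set of atypical vertices as a source of randomness.

Section II defines the model and states the results. Section III counts approximate eigenvectors at a fixed precision, and Section IV bounds the contribution of high precisions. Section V constructs the limiting laws, and Section VI describes their change at the percolation threshold. Open questions are collected in the Discussion.

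\section{The model}

Fix $c>0$ and a prime $p$. Let $G$ be the random graph on $N$ vertices in which each bond is present independently with probability $q=c/N$. Let $A$ be its adjacency matrix, with eigenvalues $\lambda_1,\dots,\lambda_N$. We fix an embedding of the algebraic numbers into $\mathbb{C}_p$.

The graph $G$ converges locally, in probability, to the Galton--Watson tree $\T$ with Poisson$(c)$ offspring and root $o$. Local convergence implies uniform convergence of the real spectral distribution functions (see \cite[Theorem 1]{Salez2}). So if $\rho$ denotes the real limiting law, the multiplicity of $\lambda$ divided by $N$ tends in probability to $\rho(\{\lambda\})$, uniformly in $\lambda$.

\noindent{\bf Theorem 1.} {\it The measures $N^{-1}\sum_i\delta_{\lambda_i}$ on $\mathbb{D}$ converge weakly, in probability, to a non-random law $\rho_p$. In particular, for every $a$ and all but countably many $s$, the fraction of eigenvalues in $D(a,s)$ converges in probability. Moreover,
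\be
\rho_p=\sum_\lambda\rho(\{\lambda\})\,\delta_\lambda+\theta_p\,\delta_{\rm root}+\sigma_p ,
\label{main}
\ee
where $\sigma_p$ is a non-negative measure with no mass at the root and no atom in $\mathbb{C}_p$. If $c\le1$, then $\theta_p=0$ and $\sigma_p=0$. If $c>1$, then $\theta_p>0$ and $\sigma_p\ne0$.}

\noindent{\bf Theorem 2.} {\it Fix $\lambda\in\overline{\F}_p$. For every $j\ge1$, the number of Jordan blocks of $A$ modulo $p$ with eigenvalue $\lambda$ and size $j$, divided by $N$, converges in probability to a constant $\alpha_j(\lambda)$. The multiplicity of $\lambda$ as a root of $\det(x-A)$ modulo $p$, divided by $N$, converges in probability to $\alpha(\lambda)=\sum_jj\,\alpha_j(\lambda)>0$. Finally,}
\be
\sum_{\lambda\in\overline{\F}_p}\alpha(\lambda)=1-\theta_p .
\label{sumrule}
\ee

Both theorems rest on two statements about Smith normal forms. Let $R$ be a discrete valuation ring with fraction field $K$, uniformizer $\pi$ and valuation $\val$, where $\val\pi=1$. We write $\ell$ for the length of an $R$-module. For $z\in R$, the matrix $z-A$ is equivalent to a diagonal matrix with entries $\pi^{e_1},\dots,\pi^{e_N}$, where $0\le e_i\le\infty$. Put
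\be
L_m(z)=\sum_{i=1}^N\min\{e_i,m\},\qquad L_\infty(z)=\val\det(z-A).
\ee
Then $L_m$ is the length of the kernel of $z-A$ on $(R/\pi^m)^N$. We call the elements of this kernel \emph{modes} of precision $m$.

\noindent{\bf Theorem 3.} {\it Suppose that the residue field of $R$ is finite. For every $z\in R$ and $m\ge1$, the ratio $L_m(z)/N$ converges in $L^1$ to the constant $\phi_m(z)$ defined by the variational principle \eq{var} below.}

Let $\kappa\ge1$. We call $z$ \emph{$\kappa$-regular} if
\be
\val f(z)\le\kappa\deg f\qquad\text{for every monic }f\in\mathbb{Z}[x].
\label{regular}
\ee

\noindent{\bf Theorem 4.} {\it There are $\beta=\beta(c)>0$ and $C=C(c,\kappa)$ such that, for every discrete valuation ring $R$, every $\kappa$-regular $z\in R$, and all $N>c$ and $m\ge1$,}
\be
\E\,[L_\infty(z)-L_m(z)]\le CNm^{-\beta}.
\label{tail}
\ee

\section{Counting modes at a fixed precision}

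\subsection{General formalism: Decorations}

In this section $\Lambda=R/\pi^m$, and the residue field has $Q<\infty$ elements. A \emph{decoration} $S$ of a graph assigns to each bond $b=uv$ a submodule $S_b\subset\Lambda^{\{u,v\}}$. For a vertex $v$, let $S_v$ be the module of $\Lambda$-valued functions $x$ on $v$ and its neighbors such that
$$
zx_v=\sum_{u\sim v}x_u,\qquad (x_u,x_v)\in S_{uv}\ \text{ for all }u\sim v .
$$
Define
\be
\varphi_v(S)=\ell(S_v)-\frac12\sum_{b\ni v}\ell(S_b),\qquad
\Phi(G,S)=\sum_v\varphi_v(S),\qquad \Phi^*(G)=\max_S\Phi(G,S).
\ee
Note that $|\varphi_v|\le m(1+\deg v)$ and $\Phi^*\ge0$. The quantity $\Phi^*$ is a version of Friedman's maximum excess of a sheaf on a graph \cite{Friedman}, and the next two properties are adapted from that theory.

First, consider the map $\bigoplus_vS_v\to\bigoplus_bS_b$ that takes, on each bond, the difference of the restrictions coming from its two ends. An element of its kernel is a consistent family of local solutions, so it defines a mode, and different elements define different modes. Comparing lengths gives
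\be
\Phi^*(G)\le L_m .
\label{lower}
\ee
Second, intersections and sums of decorations can be taken bond by bond. We have $(S\cap S')_v=S_v\cap S'_v$ and $(S+S')_v\supset S_v+S'_v$. Hence
\be
\varphi_v(S\cap S')+\varphi_v(S+S')\ge\varphi_v(S)+\varphi_v(S').
\label{super}
\ee

A random decoration of $\T$ is called \emph{invariant} if the decorated rooted tree is unimodular in the sense of \cite{AL}. The constant in Theorem 3 is
\be
\phi_m(z)=\sup\big\{\E\,\varphi_o(S):\ S\text{ is an invariant decoration of }\T\big\}.
\label{var}
\ee

\subsection{The lower bound is sharp on the random graph}

We show that $L_m\le\Phi^*+o(N)$ with probability tending to one. We use a first moment count of colorings, of the kind found in \cite{Bowen,BS}, and apply it to $k$ independent modes at once. For large $k$, all factors $e^{O(N)}$ in the count become negligible.

We may assume that the number $E$ of bonds lies between $cN/4$ and $cN$. Fix $k$. Let $S$ be a decoration, and let $X$ be a $k$-tuple of modes whose restrictions to every bond $b$ lie in $S_b$. Color the oriented bond $(u,v)$ by $(X_u,X_v)\in\Lambda^{2k}$, and let $H(X)$ be the entropy of the empirical distribution of these $2E$ colors. Call the pair $(S,X)$ \emph{rich} if
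\be
E\,H(X)\ge k\sum_b\ln|S_b|-N .
\label{rich}
\ee

For given $E$, a triple $(G,S,X)$ can be specified in four steps.
\begin{enumerate}
\item Choose the degrees, in at most $2^{N+2E}$ ways.
\item Choose a submodule of $\Lambda^2$ for each half-bond, in $e^{O(N)}$ ways. This determines all modules $S_v$ and the value of $\Phi$.
\item Choose an element of $S_v^k$ at each vertex, in $\prod_v|S_v|^k$ ways. This determines the colors of the half-bonds, and so $H(X)$.
\item Pair each half-bond with one of the reversed color. If the color $\gamma$ occurs $n_\gamma$ times, there are at most $\prod_\gamma n_\gamma^{n_\gamma/2}=(2E)^Ee^{-EH(X)}$ pairings.
\end{enumerate}
Each graph with $E$ bonds has probability at most $(c/N)^E$. Using \eq{rich}, we obtain
$$
\E\sum_{(S,X)\ {\rm rich}}Q^{-k\Phi(G,S)}\le e^{C_0N},
$$
where $C_0$ does not depend on $k$. By Markov's inequality, outside an event of probability $e^{-N}$,
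\be
\#\{\text{rich pairs}\}\le e^{(C_0+1)N}Q^{k\Phi^*(G)} .
\label{count}
\ee

To produce many rich pairs we use pinning, as in \cite{CEGHR,HMZ}. Fix $\delta>0$. For a module $\cL$ of modes, let $S_b$ be its projection to the bond $b$. Call $b$ and $b'$ \emph{dependent} if the joint projection of $\cL$ is not $S_b\times S_{b'}$.

Start with the module of all modes. If some $b$ is dependent on more than $\delta N$ bonds, pass to the submodule vanishing on $b$. This strictly shrinks $S_{b'}$ for each of those bonds $b'$. Since $\sum_b\ell(S_b)\le2mE$, the procedure stops after at most $2mc/\delta$ steps. Each step costs length at most $2m$, so the final module has $\ell(\cL)\ge L_m-4m^2c/\delta$.

Let $X$ be uniform in $\cL^k$. The color of a bond $b$ is uniform on $S_b^k$. By concavity, the mean empirical distribution of colors has entropy at least $(k/E)\sum_b\ln|S_b|$. Bonds that are not dependent have independent colors, so each $n_\gamma$ has variance at most $4\delta NE$. If $\delta$ is small enough in terms of $k$, continuity of the entropy shows that $(S,X)$ is rich for at least half of the tuples $X$. Now \eq{count} gives
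$$
L_m\le\Phi^*(G)+\frac{(C_0+1)N+\ln2}{k\ln Q}+\frac{4m^2c}{\delta}.
$$
As $k$ is arbitrary, this and \eq{lower} show that $\E|L_m-\Phi^*|=o(N)$.

\subsection{Passage to the Poisson tree}

We now prove that $\E\,\Phi^*(G)/N\to\phi_m(z)$. Decorate $G$ optimally and root it at a uniform vertex. Every subsequential local limit is an invariant decoration of $\T$, and $\varphi_o$ is uniformly integrable. Hence $\limsup\E\,\Phi^*/N\le\phi_m$.

For the converse, give the vertices of $\T$ independent uniform labels, which remove all automorphisms. This does not change the supremum \eq{var}. The laws of invariant decorations of the labelled tree form a compact set, on which $\E\varphi_o$ and $\E\sum_{b\ni o}\ell(S_b)$ are continuous. Among the maximizers of the first quantity, choose one that maximizes the second.

Let $S$ and $S'$ be two copies of this decoration, conditionally independent given the labelled tree. The pair is again invariant. Indeed, by the involution criterion for unimodularity \cite{AL}, invariance means that the conditional law of the decoration does not change when the root moves to a neighbor, and this property passes to the product law.

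By \eq{super}, $S+S'$ is also a maximizer of $\E\varphi_o$. Our second choice then forces $S_b=S_b+S'_b=S'_b$ almost surely for $b\ni o$. Thus $S_b$ is a measurable function of the labelled tree seen from $b$.

Approximate this function in probability by a function of a finite labelled neighborhood of $b$, evaluated from the end with the smaller label. Apply the same local rule to $G$ with independent labels. By local convergence, the resulting decorations give $\liminf\E\,\Phi^*/N\ge\phi_m$.

Therefore $\E L_m/N\to\phi_m$. Changing the bonds at one vertex changes $L_m$ by at most $2m$, so Azuma's inequality gives $\E|L_m-\E L_m|=o(N)$. This proves Theorem 3.

\section{Tail of the distribution of elementary divisors}

\subsection{General formalism: Orders and supports}

In this section $z$ is $\kappa$-regular, and $C$ denotes constants depending only on $c$ and $\kappa$. By \eq{regular}, $L_\infty\le\kappa N$. To prove Theorem 4 it is enough to show that
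\be
\E\,[L_m-L_{\lfloor0.9m\rfloor}]\le CNm^{-\beta}
\label{goal}
\ee
for all large $m$, and then to sum along a geometric sequence. The left side vanishes if $m>2\kappa N$. So we assume that $m$ is large and $N\ge m/(2\kappa)$.

It is now convenient to let modes take values in $K/R$. For a graph $H$ put
$$
\cK_m(H)=\{x\in(\pi^{-m}R/R)^{H}:(z-A_H)x=0\}.
$$
Its length $L_m(H)$ is at most $\kappa|H|$. The \emph{order} $\ord y$ of $y\in K/R$ is the least $t\ge0$ with $\pi^ty=0$. For a module $\cL$ of modes define
$$
o_\cL(u)=\max_{x\in\cL}\ord x_u,\qquad \dist_\cL(u,u')=\max_{x\in\cL}\ord(x_u-x_{u'}).
$$
The function $\dist_\cL$ obeys the strong triangle inequality. We abbreviate $o_{\cK_m(H)}$ to $o_H$.

Let $\cL\subset\cK_m(G)$ and $B(\cL)=\{u:o_\cL(u)>0.9m\}$. Multiplication by $\pi^{\lfloor0.9m\rfloor}$ maps $\cL$ to modes supported on $B(\cL)$. These are modes of the induced subgraph $G[B(\cL)]$. The kernel of the multiplication lies in $\cK_{\lfloor0.9m\rfloor}(G)$. Hence
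\be
\ell(\cL)\le L_{\lfloor0.9m\rfloor}+\kappa|B(\cL)| .
\label{support}
\ee
So we need a submodule of almost full length for which $B(\cL)$ is small.

\subsection{Pendant trees as probes}

Fix $j\ge1$ and take a path $y_1,\dots,y_{2j+2}$ rooted at $y_1$. For each $i\le j$, attach a leaf to exactly one of $y_{2i-1}$ and $y_{2i}$. This gives a family $\mathcal{T}$ of $2^j$ non-isomorphic rooted trees. Each has $n=3j+2$ vertices and no non-trivial automorphism fixing the root.

For $T\in\mathcal{T}$, let $f$ and $g$ be the characteristic polynomials of $T$ and $T-y_1$. We have $g/f=r_1$, where
$$
r_i(x)=\frac1{x-\epsilon_i/x-r_{i+1}(x)},\qquad r_{2j+3}=0,
$$
and $\epsilon_i\in\{0,1\}$ counts the leaves attached to $y_i$. Use primes for a second tree $T'\ne T$. Then
$$
r_i-r_i'=r_ir_i'\big[(\epsilon_i-\epsilon_i')/x+r_{i+1}-r_{i+1}'\big],\qquad r_i=x^{-1}+O(x^{-3}).
$$
If the trees first differ at $y_i$, it follows that $r_1-r_1'\sim\pm x^{-2i-1}$ as $x\to\infty$. So $gf'-g'f$ is monic up to sign, and \eq{regular} gives
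\be
\val\,(gf'-g'f)(z)\le2\kappa n .
\label{wronskian}
\ee

\noindent{\bf Lemma 1.} {\it Let $u$ be a vertex of a graph $H$, and let $H_T$ be obtained by joining $u$ to the root of $T\in\mathcal{T}$. For every $T$,
\be
L_m(H_T)-L_m(H)\le o_{H_T}(u)-o_H(u)+\kappa n .
\label{att1}
\ee
For all but at most one $T$,}
\be
o_{H_T}(u)\le\min\{o_H(u),\,m-o_H(u)\}+2\kappa n .
\label{att2}
\ee

\noindent{\it Proof.} The modes of $H_T$ vanishing at $u$ form a module of length $L_m(H_T)-o_{H_T}(u)$. Restriction to $T$ maps it into $\cK_m(T)$, of length at most $\kappa n$. The kernel of this restriction consists of modes of $H$ vanishing at $u$. This gives \eq{att1}.

Evaluate all polynomials at $z$, and let $x\in\cK_m(H_T)$. The equations on $T$, multiplied by the adjugate of $z-A_T$, give $fx_{y_1}=gx_u$. The equations on $H$ then give
\be
(z-A_H)(fx|_H)=gx_u\,\delta_u .
\label{schur}
\ee
The pairing $(y,y')\mapsto\pi^myy'$ is well defined on $\pi^{-m}R/R$. Pair \eq{schur} with $x'\in\cK_m(H)$ and use the symmetry of $A_H$. This gives $\pi^mgx_ux'_u=0$. Hence $o_{H_T}(u)+o_H(u)\le m+\kappa n$ for every $T$.

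Finally, suppose that $o_{H_T}(u)$ and $o_{H_{T'}}(u)$ are both at least $t$, with $T\ne T'$. Choose modes $x$ and $x'$ of the two graphs with $x_u=x'_u=\pi^{-t}$. By \eq{schur}, the restriction of $g'fx-gf'x'$ to $H$ is a mode of $H$. By \eq{wronskian}, its order at $u$ is at least $t-2\kappa n$. So at most one $T$ has $o_{H_T}(u)>o_H(u)+2\kappa n$. \done

Split the vertices of $G$ into two fixed halves $V_1$ and $V_2$, whose sizes differ by at most one. A set $U\subset V_2$ is a \emph{probe} if it satisfies two conditions: the graph $G[U]$, rooted at its smallest vertex, is isomorphic to a member of $\mathcal{T}$; and no bond leaves $U$, except possibly a single bond from the root to $V_1$. Probes are components of $G[V_2]$, so they are disjoint. Let $U_1,\dots,U_M$ be all the probes, and let $G_0$ be the graph left after deleting them.

Condition on these sets and on $G_0$. The only constraint on the remaining bonds is that each $U_i$ is a probe. They can therefore be generated by the following independent variables:
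\begin{itemize}
\item a shape $T_i$, uniform in $\mathcal{T}$, with a uniform labelling of its non-root vertices;
\item a base $u_i$, uniform in $V_1$;
\item a bit $\chi_i$, which says whether the root is joined to $u_i$. Its mean is $\tau=q|V_1|/(1-q+q|V_1|)$, and $\tau\to c/(c+2)$.
\end{itemize}

Counting only the isolated probes gives
$$
\E M\ge\binom{|V_2|}{n}(n-1)!\,q^{n-1}(1-q)^{nN}\ge Ne^{-C_1n}
$$
for $n=O(\ln N)$, where $C_1$ depends only on $c$. We take $j=\lfloor\gamma\ln m\rfloor$, with $\gamma=\gamma(c)>0$ so small that $\E M\ge2Nm^{-0.02}$. Changing one bond changes $M$ by at most two, so $\operatorname{Var}M\le CN$ by the Efron--Stein inequality. Thus
\be
M\ge Nm^{-0.02}
\label{many}
\ee
outside an event of probability at most $Cm^{-0.9}$. That event contributes negligibly to \eq{goal}, and we assume \eq{many} from now on. Note that $2^{-j}\le2m^{-\gamma\ln2}$.

\subsection{High precision: $N\le m^{5/3}$}

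In this range we use the fact that attaching one more probe barely changes the law of the graph. Expectations are conditional, as above, until the last step.

Let $\Delta_i$ be the change of $L_m(G)$ when $\chi_i$ is switched from 0 to 1. Since $0\le L_m\le\kappa N$,
\be
\tau(1-\tau)\sum_i\E\Delta_i=\E\Big[L_m\sum_i(\chi_i-\tau)\Big]\ge-\kappa N\sqrt M .
\label{level1}
\ee
Let $H_i=G-U_i$, and let $F_i$ be the fraction of $u\in V_1$ with $o_{H_i}(u)>0.9m$. Adding an isolated component does not decrease $L_m$. Averaging Lemma 1 over the shape and the base therefore gives
\be
\E\Delta_i\le-\E\big(2o_{H_i}(u_i)-m\big)_++2^{-j}m+3\kappa n
\le-0.8m\,\E F_i+2^{-j}m+3\kappa n .
\label{drift}
\ee
Let $F$ be the corresponding fraction for $G$ itself. We have $F_i=F$ whenever $\chi_i=0$, so
$$
\sum_i\E F_i\ge\E\Big[F\sum_i(1-\chi_i)\Big]\ge(1-\tau)M\,\E F-\sqrt M .
$$
Combining this with \eq{many}, \eq{level1} and \eq{drift}, we find
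$$
\E F\le C\Big(2^{-j}+\frac nm+\frac{N}{m\sqrt M}\Big)\le C\big(2^{-j}+m^{-0.15}\big).
$$
Now remove the conditioning. The vertices are exchangeable, so $\E|B(\cK_m(G))|=N\,\E F$. Inequality \eq{support} gives \eq{goal}.

\subsection{Moderate precision: $N>m^{5/3}$}

By Lemma 1, the order at the base of an attached probe is rarely much above $m/2$. We will carry this bound to the other vertices by showing that the order varies slowly along most bonds. Put
$$
d=\lceil m^{0.9}\rceil,\qquad\delta=m^{-0.4},\qquad w=\lceil16N\sqrt{c\delta}\,\rceil .
$$
For a module $\cN$ of modes, the condition $\dist_\cN\le d$ is an equivalence relation on the vertices. We call a vertex \emph{rare} for $\cN$ if its class has at most $\delta N$ elements.

\noindent{\bf Lemma 2.} {\it With probability at least $1-2^{-w}$, the following holds for all submodules $\cN\subset\cK_m(G)$ simultaneously. Fewer than $w$ vertices $v$ with $o_\cN(v)=0$ have a neighbor $u$ that is rare for $\cN$ and satisfies $o_\cN(u)>0$.}

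\noindent{\it Proof.} Fix a set $W=\{v_1,\dots,v_w\}$, with complement $Y$. Reveal $G[Y]$, and then reveal one at a time the sets $Y_i\subset Y$ of neighbors of $v_i$. Put
$$
\cM_0=\cK_m(G[Y]),\qquad \cM_i=\Big\{x\in\cM_{i-1}:\sum_{u\in Y_i}x_u=0\Big\}.
$$
At step $i$, call a subset of $Y$ \emph{degenerate} if the sum of $x_u$ over it has order at most $d$ for all $x\in\cM_{i-1}$. Call the step \emph{accidental} if $Y_i$ is degenerate and contains a vertex that is rare for $\cM_{i-1}$.

Given the past, the probability of an accidental step is at most
$$
\frac q{1-q}\,\E\,\#\{u\in Y\setminus Y_i:\ u\text{ is rare and }Y_i\cup\{u\}\text{ is degenerate}\}.
$$
Subtracting two degenerate sums shows that all vertices counted here are equivalent. So the probability is at most $2c\delta$. The probability that some $W$ has at least $w/2$ accidental steps is thus at most
$$
\binom Nw2^w(2c\delta)^{w/2}\le\Big(\frac{2eN\sqrt{2c\delta}}{w}\Big)^w\le2^{-w}.
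$$

Suppose that the conclusion of the lemma fails for $\cN$, and let $W$ consist of $w$ offending vertices. The modes in $\cN$ vanish on $W$, so their restrictions to $Y$ lie in every $\cM_i$. A vertex of $Y$ that is rare for $\cN$ is therefore rare for every $\cM_i$, and each $Y_i$ contains such a vertex.

If $Y_i$ is not degenerate, then $\ell(\cM_i)<\ell(\cM_{i-1})-d$. Since $\ell(\cM_0)\le\kappa N$, this happens at most $\kappa N/d\le w/2$ times. All the other steps are accidental. \done

We next choose the module $\cL$ for \eq{support}. Start with $\cL=\cK_m(G)$. Suppose that some vertex $u$ violates
\be
\#\{u':\dist_\cL(u,u')\le o_\cL(u)-d\}\le\delta N .
\label{pinned}
\ee
Pass to the submodule vanishing at $u$. Each counted vertex $u'$ had the same order as $u$, and its order now drops by at least $d$. Since $\sum_uo_\cL(u)\le mN$, after at most $m/(\delta d)$ steps \eq{pinned} holds for all $u$. Each step costs length at most $m$, so
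\be
\ell(\cL)\ge L_m-m^{3/2}\ge L_m-Nm^{-1/6}.
\label{cost}
\ee

Call a bond \emph{steep} if its ends satisfy $o_\cL(u)\ge o_\cL(v)+3d$. For such a bond, let $t$ be the least multiple of $d$ with $t\ge o_\cL(v)$, and put $\cN=\pi^t\cL$. Then $o_\cN(v)=0$ and $o_\cN(u)\ge2d$. By \eq{pinned}, $u$ is rare for $\cN$.

There are at most $2m^{0.1}$ possible values of $t$. On the event of Lemma 2, the lower ends of steep bonds therefore form a set of at most $CNm^{-0.1}$ vertices. Since $\E\sum_v(\deg v)^2\le CN$, the Cauchy--Schwarz inequality gives
\be
\E\,\#\{\text{steep bonds}\}\le CNm^{-0.05}.
\label{steep}
\ee

Let $D=\lceil m^{0.04}\rceil$. Choose a spanning tree of each component of $G_0$. Split each tree having at least $D$ bonds into bond-disjoint subtrees with between $D$ and $3D$ bonds; this is done by repeatedly cutting off branches at a deepest vertex with at least $D$ bonds below it. Call these subtrees \emph{large pieces}, and call the remaining spanning trees \emph{small pieces}. All these choices depend only on $G_0$. There are at most $N/D$ large pieces, and the sizes of all pieces add up to at most $2N$.

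Consider the vertices of $B(\cL)\cap V_1$ in a given piece. There are four cases.
\begin{enumerate}
\item The piece is small and no probe is attached to it. Then it spans a component of $G$, on which all orders are at most $\kappa D<0.9m$. It contributes nothing.
\item The piece is large and no probe is attached to it. If it has $s$ vertices in $V_1$, this has conditional probability at most $e^{-\tau Ms/N}$. Its expected contribution is at most $N/(\tau M)$. By \eq{many}, the total is at most $CNm^{-0.02}$.
\item The piece contains a steep bond. By \eq{steep}, the expected total is at most $CNm^{-0.01}$.
\item A probe is attached to the piece, and the piece has no steep bond. Then $o_\cL$ varies on it by at most $9Dd<0.1m$. If the piece meets $B(\cL)$, the base of the first probe attached to it has $o_G>0.8m$. Given everything except the shape of that probe, \eq{att2} allows this for at most one shape. The expected total is at most $2N\,2^{-j}$.
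\end{enumerate}

Exchanging the roles of $V_1$ and $V_2$, with the same $\cL$, bounds the other half of $B(\cL)$. Thus $\E|B(\cL)|\le CN(m^{-0.01}+2^{-j})$. Together with \eq{support} and \eq{cost}, this gives \eq{goal}. Theorem 4 is proved.

\section{Spectral density modulo $p$ and on the tree of discs}

\subsection{Jordan blocks modulo $p$}

Fix $\lambda\in\overline{\F}_p$, and take $R=\F[[t]]$ with $\F=\F_p(\lambda)$. The element $z=\lambda+t$ is $1$-regular. The non-zero exponents $e_i$ are the sizes of the Jordan blocks at $\lambda$, and $L_\infty$ is the algebraic multiplicity.

The number of blocks of size $j$ is $2L_j-L_{j-1}-L_{j+1}$, so Theorem 3 gives the limits $\alpha_j(\lambda)$. The blocks of size greater than $2m$ have total size at most $2(L_\infty-L_m)$. Theorem 4 therefore gives
\be
\frac{L_\infty}N\longrightarrow\alpha(\lambda)=\lim_{m\to\infty}\phi_m(\lambda+t)=\sum_jj\,\alpha_j(\lambda)\qquad\text{in }L^1 .
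\label{alpha}
\ee

The characteristic polynomials of paths obey $f_{n+1}=xf_n-f_{n-1}$, with $f_{-1}=0$ and $f_0=1$. At $x=\lambda$ this sequence is purely periodic, so some path has the root $\lambda$. A positive fraction of the vertices of $G$ lie in components equal to this path. Hence $\alpha(\lambda)>0$.

\subsection{Convergence on the tree of discs}

Let $a$ be integral over $\mathbb{Z}_p$, and let $s>0$ be rational. Choose a finite extension $K_0$ of $\mathbb{Q}_p$ containing $a$, with uniformizer $\pi$ and ramification index $r$, such that $\kappa=rs$ is an integer. Let $z$ be an indeterminate. Extend the valuation to $K=K_0(z)$ by
$$
\val\sum_ic_i(z-a)^i=\min_i\{\val c_i+i\kappa\},
$$
and let $R$ be its valuation ring. For a monic polynomial $f$, the number $\val f(z)$ is the sum of $\min\{\val(x-a),\kappa\}$ over its roots $x$. So $z$ is $\kappa$-regular, and
\be
L_\infty(z)=r\sum_ih_{a,s}(\lambda_i).
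\label{potential}
\ee

Theorem 4 applies to $R$. Theorem 3 does not, because the residue field is infinite, so we specialize $z$. Let $R'$ be the ring of integers of the unramified extension of $K_0$ whose residue field has $Q$ elements. Let $z'$ be uniform in $a+\pi^\kappa R'$.

For any $x\in\mathbb{C}_p$ we have $\val(z'-x)=\min\{\val(x-a),\kappa\}+(\val(z'-x)-\kappa)_+$. The last term exceeds an integer $i\ge0$ with probability at most $Q^{-i-1}$. Consequently, for every non-zero $f\in K_0[x]$,
$$
\val f(z')\ge\val f(z),\qquad \E_{z'}\val f(z')\le\val f(z)+\frac{\deg f}{Q-1}.
$$
Now $L_m$ is the minimum of $\val f+m(N-i)$ over all $0\le i\le N$ and all $i\times i$ minors $f$ of $z-A$. Hence
$$
0\le\E_{z'}L_m(z')-L_m(z)\le\frac N{Q-1}.
$$
The average involves only the finitely many residues of $z'$ modulo $\pi^m$, and Theorem 3 applies to each of them. Letting $Q\to\infty$, we see that $L_m(z)/N$ converges in $L^1$ to a constant. Theorem 4 and \eq{potential} now give
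\be
\frac1N\sum_ih_{a,s}(\lambda_i)\longrightarrow U(a,s)=\frac1r\lim_{m\to\infty}\lim_{Q\to\infty}\E_{z'}\phi_m(z')\qquad\text{in }L^1 .
\label{U}
\ee

These test functions and the constants span a dense subspace of $C(\mathbb{D})$. So the empirical measures converge in probability to a probability measure $\rho_p$, determined by $\int h_{a,s}\,d\rho_p=U(a,s)$. For any $a$, the left side of \eq{U} is concave in $s$, and its left derivative is the fraction of eigenvalues in $D(a,s)$. This fraction therefore converges wherever the limit function is differentiable.

It remains to prove \eq{sumrule}, where $\theta_p$ is defined as the mass of $\rho_p$ at the root. Lift $\lambda\in\overline{\F}_p$ to an element $a$ of an unramified extension of $\mathbb{Q}_p$. Adjoin $p^{1/r}$ to obtain $K_0$, and take $s=1/r$.

Then $t=z-a$ is a uniformizer of $R$. For $m\le r$ the ring $R/\pi^m$ contains $\F[t]/t^m$, and in it $z=\lambda+t$. So $L_m(z)$ is the same as in the preceding subsection. On the other hand, \eq{potential} is at most the number of eigenvalues with residue $\lambda$. Thus
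$$
\phi_m(\lambda+t)\le r\,U(a,1/r)\le\alpha(\lambda)\qquad(m\le r).
$$
As $r\to\infty$, the function $r\,h_{a,1/r}$ increases to the indicator of the branch $\lambda$. By \eq{alpha}, this branch has $\rho_p$-mass $\alpha(\lambda)$. Summing over the branches gives \eq{sumrule} and completes the proof of Theorem 2.

\section{The $p$-adic spectral density and the percolation threshold}

\subsection{The peaks}

We show that the atoms of $\rho_p$ in $\mathbb{C}_p$ are those of $\rho$, with the same masses. The argument is a $p$-adic form of the integrality argument of L\"uck \cite{Luck} (see also \cite{Thom}). Points are closed in $\mathbb{D}$, so $\rho_p(\{\lambda\})\ge\rho(\{\lambda\})$ for every atom $\lambda$ of $\rho$.

For the converse, consider the product of $\lambda_i-\lambda_j$ over all ordered pairs with $\lambda_i\ne\lambda_j$. It is a non-zero integer. The logarithm of its absolute value is at most $2N\sum_i|\lambda_i|$, which is at most $CN^2$ with probability tending to one. Hence at most $CN^2/s$ pairs satisfy $s<\val_p(\lambda_i-\lambda_j)<\infty$.

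Suppose that $a\in\mathbb{C}_p$ and $\rho_p(\{a\})=\mu>0$. For every $s$, at least $(\mu-o(1))N$ eigenvalues satisfy $\val_p(\lambda_i-a)>s$. By the bound on pairs, one of them has multiplicity at least $(\mu-C/(s\mu)-o(1))N$. For large $s$, the uniform convergence of multiplicities shows that this eigenvalue is one of the finitely many atoms of $\rho$ with mass above $\mu/2$. Letting $s\to\infty$, we find that $a$ is such an atom and that $\rho(\{a\})\ge\mu$.

This proves the decomposition \eq{main}. For $c\le1$ the tree $\T$ is finite, so $\rho$ is purely atomic, and $\theta_p$ and $\sigma_p$ vanish. From now on $c>1$.

\subsection{Long cycles and the mass at the root}

For $c>1$, there is $\epsilon(c)>0$ such that $G$ contains a cycle $\Gamma$ of length at least $\epsilon(c)N$ with probability tending to one \cite{AKS}. We prove that $\theta_p\ge\epsilon(c)$. The cycle plays the part of the infinite lines used in \cite{BSV} for the real spectrum.

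Orient $\Gamma$, and let $\omega$ be an indeterminate. Put $\omega_{uv}=\omega$ on the bonds of $\Gamma$ in the forward direction, $\omega_{uv}=\omega^{-1}$ in the backward direction, and $\omega_{uv}=1$ on all other bonds. Let $A(\omega)$ be the adjacency matrix with these weights. The coefficient of $\omega^{|\Gamma|}$ in $\det(x-A(\omega))$ is $\pm\det(x-A_{G-\Gamma})$, where $G-\Gamma$ is obtained by deleting the vertices of $\Gamma$.

Fix $\lambda\in\overline{\F}_p$ and $m$. Take an optimal decoration for $z=\lambda+t$ over $\F[t]/t^m$, and extend scalars to $\F(\omega)$, which preserves lengths. In the proof of \eq{lower}, replace the difference on the bond $uv$ by $x^{(u)}|_{uv}-\omega_{uv}\,x^{(v)}|_{uv}$, where $x^{(u)}\in S_u$ and $x^{(v)}\in S_v$. This still lies in $S_{uv}$. The kernel of the new map embeds into the kernel of $z-A(\omega)$.

Hence $\Phi^*(G)$ is at most the multiplicity of $\lambda$ in $\det(x-A(\omega))$. This is in turn at most its multiplicity in the coefficient $\det(x-A_{G-\Gamma})$ modulo $p$, a monic polynomial of degree $N-|\Gamma|$. Sum over a finite set of $\lambda$, and let first $N$ and then $m$ tend to infinity. We obtain $\sum_\lambda\alpha(\lambda)\le1-\epsilon(c)$, as required.

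\subsection{Clusters that are invisible on the real axis}

To prove that $\sigma_p\ne0$, we must show that
\be
\sum_{\lambda\in\overline{\F}_p}\alpha(\lambda)>\sum_{\lambda\in\mathbb{R}}\rho(\{\lambda\}).
\label{strict}
\ee
We first show that a vertex takes part, on average, in only finitely many real peaks.

The adjacency operator of $\T$ is almost surely essentially self-adjoint. For real $\lambda$, let $\mathfrak{S}_\lambda$ be the union of the supports of its $\ell^2$ eigenvectors with eigenvalue $\lambda$, and let $\partial\mathfrak{S}_\lambda$ be the outer vertex boundary of this set. We use the following results of Salez \cite[Theorem 2, Lemma 9 and Eq.~(44)]{Salez2}. The components of $\mathfrak{S}_\lambda$ are finite trees with eigenvalue $\lambda$. Every boundary vertex has at least two neighbors in $\mathfrak{S}_\lambda$. If $\mathcal{C}$ is the component containing $o$, then
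\be
\rho(\{\lambda\})=\E\big[|\mathcal{C}|^{-1};\,o\in\mathfrak{S}_\lambda\big]-\Prob(o\in\partial\mathfrak{S}_\lambda).
\label{salez}
\ee

Call a vertex \emph{singular} if its tree of descendants has a $\lambda$-eigenvector in $\ell^2$ that is non-zero at this vertex. Call it \emph{blocked} if it has a singular child. Let $\xi_\lambda$ and $\eta_\lambda\le c\,\xi_\lambda$ be the probabilities that the root is singular and blocked, respectively. Call a finite subtree containing the root \emph{sealed} if all children of its vertices that lie outside it are blocked. Let $\psi_\lambda$ be the probability that $\T$ is infinite and has a sealed subtree.

If $o\in\mathfrak{S}_\lambda$, then $\mathcal{C}$ is sealed. Indeed, each of its boundary vertices has a child in $\mathfrak{S}_\lambda$, and this child is singular because all eigenvectors vanish at its parent.

\noindent{\bf Lemma 3.} {\it For $c>1$, the sum $\sum_\lambda(\eta_\lambda+\psi_\lambda)$ is finite.}

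\noindent{\it Proof.} If the root has a singular child, pairing with the eigenvector below that child shows that every $\lambda$-eigenvector of $\T$ vanishes at $o$. If it has two singular children, their eigenvectors combine to an eigenvector of $\T$, and so $o\in\partial\mathfrak{S}_\lambda$. Let $n(\lambda)$ be the least size of a tree with eigenvalue $\lambda$. Then \eq{salez} gives
$$
\tfrac12e^{-c}(c\,\xi_\lambda)^2\le\xi_\lambda/n(\lambda).
$$
So $\xi_\lambda\le C/n(\lambda)$, and only finitely many $\lambda$ have $c\,\eta_\lambda>I/2$, where $I=c-1-\ln c>0$. We discard these values.

Let $P(T)$ be the probability that $\T$ equals a given finite rooted tree $T$. We have $\sum_{|T|=n}P(T)=e^{-cn}(cn)^{n-1}/n!\le e^{-In}$. By the Poisson property, the expected number of sealed copies of $T$ is $P(T)e^{c\eta_\lambda|T|}$: the probability $e^{-c}$ that a vertex has no further child is replaced by the probability $e^{-c(1-\eta_\lambda)}$ that it has no further unblocked child.

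A tree with $n$ vertices has at most $n$ eigenvalues. Therefore $\sum_\lambda\xi_\lambda\le\sum_nne^{-In/2}<\infty$. Also,
$$
\psi_\lambda\le\sum_TP(T)\big(e^{c\eta_\lambda|T|}-1\big)\le c\,\eta_\lambda\sum_nne^{-In/2}.
$$
Since $\eta_\lambda\le c\,\xi_\lambda$, the lemma follows. \done

Fix a large integer $J$. Call a vertex of the giant component of $G$ a \emph{hub} if exactly $p$ pendant paths with $J$ vertices are attached to it by an end. Hubs of $\T$ are defined in the same way when $\T$ is infinite, and a finite $\T$ has none. Hubs have a limiting density $\nu>0$. Let $G'$ and $\T'$ be obtained by deleting these paths at all hubs. Membership in the giant component corresponds in the local limit to $\T$ being infinite, so $G'$ converges locally to $\T'$. Let $\rho'$ be its real limiting spectral measure, still normalized by $N$.

Eliminating the $p$ paths at a hub adds $p\,f_{J-1}/f_J$ to a diagonal entry, and this vanishes modulo $p$. If $G$ has $h$ hubs, then
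$$
\det(x-A)\equiv f_J(x)^{ph}\det(x-A_{G'})\pmod p .
$$
Apply Theorem 2 to the roots of $f_J$ and to the residues of finitely many atoms of $\rho'$. This gives
\be
\sum_{\lambda\in\overline{\F}_p}\alpha(\lambda)\ge\sum_{\lambda\in\mathbb{R}}\rho'(\{\lambda\})+\nu pJ .
\label{modp}
\ee

On the real axis the paths contribute less. The mass $\rho(\{\lambda\})$ is the von Neumann dimension of the $\lambda$-eigenspace of $\T$, that is, the expected diagonal entry at $o$ of its orthogonal projection. This dimension obeys the rank--nullity formula for bounded equivariant maps \cite{AL}.

Define the \emph{flux} of an eigenvector at a hub as the sum of its values at the first vertices of the $p$ paths. Call the hub \emph{active} if some $\lambda$-eigenvector has a non-zero value or a non-zero flux there.

Suppose that $o$ is a hub, and remove its $p$ paths. The remaining tree has the law of $\T$ conditioned to be infinite and to have no such path at the root. This event has probability at least $e^{-c}\,\Prob(|\T|=\infty)$, whatever $J$ is. If $o\in\mathfrak{S}_\lambda$, the remaining tree has a sealed subtree. If $o$ is active but not in $\mathfrak{S}_\lambda$, the flux must be cancelled by another child of $o$, so the root of the remaining tree is blocked. Hence active hubs have density at most $C\nu(\psi_\lambda+\eta_\lambda)$, with $C$ independent of $J$.

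The eigenvectors with zero value and zero flux at every hub form a subspace whose codimension is at most twice this density. Each of them restricts to an eigenvector of $\T'$. On the $p$ paths at a hub, it lies in a space of dimension $p-1$ if $\lambda$ is one of the $J$ roots of $f_J$, and it vanishes otherwise. Summing over $\lambda$ and using Lemma 3, we obtain
\be
\sum_{\lambda\in\mathbb{R}}\rho(\{\lambda\})\le\sum_{\lambda\in\mathbb{R}}\rho'(\{\lambda\})+\nu(p-1)J+C'\nu ,
\label{real}
\ee
where $C'$ depends only on $c$. For $J>C'$, the bounds \eq{modp} and \eq{real} give \eq{strict}. This completes the proof of Theorem 1.

\section{Discussion}

\subsection{Three kinds of eigenvalues}

The spectrum of a sparse random graph has a limiting ultrametric structure at every fixed mean degree, one for each prime. Up to the percolation threshold this structure is carried by the delta peaks, which include the Farey peaks of \cite{AKN}. Beyond the threshold, the mass of the real continuous spectrum divides into two parts.

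A fraction $\theta_p$ of the eigenvalues have residues whose degree over $\F_p$ tends to infinity. A residue of degree $d$ is shared by at most $N/d$ eigenvalues, so each of these eigenvalues is at distance exactly one from all but $o(N)$ of the others. The same remark and Theorem 2 show that two randomly chosen eigenvalues are at distance less than one with probability tending to $\sum_\lambda\alpha(\lambda)^2$.

The eigenvalues described by $\sigma_p$ behave differently. They fall into macroscopic $p$-adic clusters without being macroscopically degenerate. This hierarchy cannot be seen in a histogram of the real spectrum.

\subsection{Questions left open}

Formulas \eq{var} and \eq{U} determine $\rho_p$, but we have not evaluated them in closed form for $c>1$. We also do not know whether $\sigma_p$ is spread over the leaves of $\mathbb{D}$ or has atoms at inner vertices. Such an atom would repeat, inside a smaller disc, what the giant component produces at the root. Finally, the prime is fixed throughout, and our results do not cover primes that grow with $N$.

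\end{document}
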